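# Optimal range of order statistics in extreme-value estimation with analytic logarithmic bias

Claude

*Autonomous unpublished manuscript*

We estimate the extreme-value index when the second order term of the tail quantile function $U(t)$, as a function of $z=\log t$, is holomorphic and bounded by $M|z|^{-\beta}$ in a right half-plane. The normal, lognormal, gamma and loggamma distributions are of this kind. An optimally tuned Pickands estimator has a worst-case error of order $(\log n)^{-\beta}$. We prove that the minimax error over the class is of order $(\log n)^{-2\beta}$ and find its exact constant. The order statistics with ranks $m,\dots,k$, counted from the top, suffice to attain it if and only if $k=n^{1-o(1)}$ and $m\le n^{1-2/\pi+o(1)}$.

*2020 Mathematics Subject Classification:* 62G32, 62C20, 30H10

*Key Words & Phrases:* extreme-value index, sample fraction, slowly varying bias, exact minimax risk, extrapolation

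## 1. Introduction

Let $X_{(1,n)}\le\dots\le X_{(n,n)}$ be the order statistics of $n$ independent observations with distribution function $F$. Write $U(t):=F^{\leftarrow}(1-1/t)$ and $V(x):=U(e^x)$. Assume that $V$ is twice continuously differentiable with $V'>0$ on some interval $(x_0,\infty)$, and that

$$\frac{V''(x)}{V'(x)}=\gamma+A(x),\qquad A(x)\to0\quad(x\to\infty).\tag{1.1}$$

Then $F$ is in the domain of attraction of the extreme-value distribution with index $\gamma\in\mathbb R$. Pickands (1975) estimates $\gamma$ by

$$\hat\gamma_n(k):=\frac1{\log2}\log\frac{X_{(n-k+1,n)}-X_{(n-2k+1,n)}}{X_{(n-2k+1,n)}-X_{(n-4k+1,n)}}.\tag{1.2}$$

De Haan and Dekkers (1989) choose an intermediate $k$ by minimizing the asymptotic second moment $Z(\gamma)/k+A^2(\log\frac n{2k})$, where $Z(\gamma)$ is the asymptotic variance. In their first case, where $A(\log t)$ varies slowly, the outcome is disappointing. If $A(x)\sim bx^{-\beta}$ and $A'(x)\sim-\beta bx^{-\beta-1}$ with $b\neq0$, the minimum is at

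$$k_0(n)\sim\frac{Z(\gamma)}{2\beta b^2}(\log n)^{2\beta+1}.\tag{1.3}$$

The bias is then of order $(\log n)^{-\beta}$. It swamps the standard deviation, of order $(\log n)^{-\beta-1/2}$, so the limit law yields no confidence interval. They regard this as the usual situation and illustrate it by the normal distribution, where $k_0$ is of order $(\log n)^3$.

The number $k_0$ is optimal for one estimator. We ask which order statistics are needed for tails like the normal one if every estimator is allowed.

Such tails have more regularity than a second or third order condition expresses. Fix $\beta,M,x_0>0$ and a compact interval $I$ with non-empty interior. Let $\mathcal F$ be the class of all $F$ that satisfy (1.1) on $(x_0,\infty)$ with $\gamma\in I$ and for which

$$A\text{ extends holomorphically to }\operatorname{Re}z>x_0,\quad\text{with }|A(z)|\le M|z|^{-\beta}\text{ there}.\tag{1.4}$$

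The map $p=e^{-z}$ makes the half-plane the covering surface of a punctured disc. So (1.4) says that $F^{\leftarrow}(1-p)$ has an isolated, in general branched, singularity at $p=0$, and it imposes the second order bound on all sheets. No expansion of $A$ is assumed. For $1\le m\le k\le n$ put

$$R_n(m,k):=\inf_{\hat\gamma}\ \sup_{F\in\mathcal F}\ \{E_F(\hat\gamma-\gamma)^2\}^{1/2},$$

where $\hat\gamma$ ranges over all measurable functions of $X_{(n-j+1,n)}$, $m\le j\le k$.

We shall prove (Section 2) that

$$R_n(1,n)\sim\frac M{N_\beta}\Big(\frac\pi{\log n}\Big)^{2\beta}.\tag{1.5}$$

Here $N_\beta$ is the norm on $L^2(0,1)$ of the fractional integral $J^\beta\phi(x):=\Gamma(\beta)^{-1}\int_0^x(x-y)^{\beta-1}\phi(y)dy$; in particular $N_1=2/\pi$. So the rate obtained with $k_0$ can be squared.

We also determine the dependence on the sample fraction. The top $k$ observations allow a minimax error $o((\log n)^{-\beta})$ precisely when $k$ grows faster than every power of $\log n$, and in that whole range we find $R_n(1,k)$ up to a factor $1+o(1)$. For (1.5) one needs $k=n^{1-o(1)}$. On the other hand the largest $n^{1-2/\pi}$ observations, which include all those used by $\hat\gamma_n(k_0)$, can be discarded without asymptotic loss. The exponent $1-2/\pi$ is sharp.

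An explicit estimator that involves none of $\beta,M,x_0,I$ attains the rate in (1.5) in probability (Section 3). For $\beta>1/2$ its total error is of smaller order than the standard deviation of $\hat\gamma_n(k_0)$. The normal distribution and some others are treated in Section 4.

The closest earlier results are the minimax bounds of Hall and Welsh (1984) and Drees (1998, 2001). Drees (1998) covers non-algebraic rates and real $\gamma$, and shows that Pickands' estimator has the optimal rate. In those papers the second order term is restricted only in size on the real axis, which is why there is no conflict with (1.5). The same kind of restriction underlies the adaptive results of Carpentier and Kim (2015) and Boucheron and Thomas (2015). Bias reduction as in Feuerverger and Hall (1999), and the confidence sets of Zhou (2026), rely on a second order term that decays like a power of $t$. Under such power decay Bhattacharya, Kallitsis and Stoev (2019) show that $o(k)$ of the top $k$ observations can be trimmed without loss of rate. Mixtures of Pickands estimators go back to Drees (1995).

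Our estimator is a form of Richardson extrapolation (see Sidi (2003)). Extrapolation of analytic functions from inexact data has been studied by Demanet and Townsend (2019), by Batenkov, Demanet and Mhaskar (2019), who use weighted approximation to handle a varying noise level, and by Brown and Grabovsky (2024). There the target is an interior point of the domain, whereas $\gamma$ is a boundary value. We borrow the duality for bounded interpolation from Sarason (1967), the use of equilibrium measures in an external field from Saff and Totik (1997), and the comparison of linear estimators with a hardest pair of alternatives from Donoho and Liu (1991).

## 2. Optimal range of order statistics ($\beta$ known)

### 2.a. *The minimax risk*

Throughout, $L:=\log n$ and $\mathbb H:=\{z:\operatorname{Re}z>0\}$. The letter $C$ denotes constants that do not depend on $n$.

For $0<\theta\le1$ define $\tau(\theta)>0$ by

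$$\int_0^{\pi/2}\{4\tau(\theta)+(1-\theta)^2\cos^2\varphi\}^{1/2}d\varphi=1.\tag{2.1}$$

Thus $2\sqrt{\tau(\theta)}$ is the minor semi-axis of the ellipse with perimeter 4 and foci $\pm(1-\theta)$. The function $\tau$ is continuous and strictly increasing. The expansion of the complete elliptic integral near modulus 1 gives $\theta\sim\tau\log(1/\tau)$ as $\theta\downarrow0$. Hence

$$\tau(1)=\pi^{-2},\qquad\tau(\theta)\sim\theta/\log(1/\theta)\quad(\theta\downarrow0).\tag{2.2}$$

**THEOREM 2.1.** *Let $\mathcal F$ be the class defined by (1.1) and (1.4). Let $1\le m(n)\le k(n)\le n$ satisfy one of the following conditions.*

*(a) $m=1$ and $\log k/\log\log n\to\infty$. In this case put $T_n:=\tau(\log k/L)\,L^2$.*

*(b) $\log k/L\to1$ and $\log m/L\to\eta\in[0,1)$. In this case put $T_n:=(\kappa/\pi-\kappa^2/4)L^2$ with $\kappa:=\min(1-\eta,2/\pi)$.*

*Then*

$$R_n(m,k)\sim r_n:=\frac M{N_\beta}\,T_n^{-\beta}.$$

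*Moreover, for $0<\varepsilon<1$, some estimator $\gamma_n^*$ based on the ranks $m,\dots,k$ satisfies*

$$\sup_{F\in\mathcal F}P_F\{|\gamma_n^*-\gamma|>(1+\varepsilon)r_n\}\to0,$$

*while every estimator $\hat\gamma$ based on these ranks satisfies*

$$\liminf_{n\to\infty}\sup_{F\in\mathcal F}P_F\{|\hat\gamma-\gamma|>(1-\varepsilon)r_n\}\ge\tfrac12.$$

**COROLLARY 2.2.** *For the same class, let $1\le m(n)\le k(n)\le n$ be arbitrary.*

*(i) Relation (1.5) holds, and $R_n(m,k)\sim R_n(1,n)$ if and only if*

$$\frac{\log k}{\log n}\to1\quad\text{and}\quad\limsup_{n\to\infty}\frac{\log m}{\log n}\le1-\frac2\pi.$$

*(ii) $R_n(1,k)=o((\log n)^{-\beta})$ if and only if $\log k/\log\log n\to\infty$.*

REMARK. The second half of the theorem identifies the shortest fixed-length confidence intervals that are valid uniformly over $\mathcal F$. Their length is $2r_n(1+o(1))$ at every level in $(\frac12,1)$.

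REMARK. The distributions used in the lower bound satisfy $x^\beta A(x)\to b\ne0$. By (1.4) and Vitali's theorem this relation may be differentiated. So the results also hold for the subclass of $\mathcal F$ to which (1.3) applies.

REMARK. Finitely many bounds $|A^{(j)}(x)|\le M_jx^{-\beta-j}$ cannot replace (1.4). Let $\psi$ be smooth, equal to 0 on $[0,2]$ and to 1 on $[3,\infty)$, and take $V''/V'=\gamma_0+\varepsilon L^{-\beta}\psi(x/L)$. The bounds hold for small $\varepsilon$ and the index is $\gamma_0+\varepsilon L^{-\beta}$. Yet with probability at least $1-1/n$ the sample coincides with a generalized Pareto sample of index $\gamma_0$. Hence the rate $L^{-\beta}$ cannot be improved under such bounds.

We note for later use that

$$T_n/L\to\infty.\tag{2.3}$$

In case (b) this is clear. In case (a), (2.2) gives $T_n/L\ge C^{-1}\log k/\log L$.

PROOF OF COROLLARY 2.2. (i) Case (a) with $k=n$ gives (1.5). The risk $R_n(m,k)$ is non-decreasing in $m$ and non-increasing in $k$. Sufficiency therefore follows from case (b), applied with $\max(m,\lceil n^{1-2/\pi}\rceil)$ in place of $m$.

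If the condition fails, then along a subsequence $R_n(m,k)$ is at least $R_n(1,\lceil n^\theta\rceil)$ for some $\theta\in(0,1)$, or at least $R_n(\lfloor n^\eta\rfloor,n)$ for some $\eta\in(1-2/\pi,1)$. In both situations $\lim T_n/L^2<\pi^{-2}$.

(ii) Sufficiency follows from (2.3). Suppose that $\varepsilon_n:=L^\beta R_n(1,k)\to0$ while $k\le L^C$ along a subsequence. Choose $\nu_n\to\infty$ with $\nu_n\le\log L$ and $\nu_n^\beta\varepsilon_n\to0$. For $k':=\lceil L^{\nu_n}\rceil$ we have $T_n\sim\nu_nL$ by (2.2). Along the subsequence $R_n(1,k)\ge R_n(1,k')\sim MN_\beta^{-1}(\nu_nL)^{-\beta}$, a contradiction. ∎

The rest of this section proves Theorem 2.1.

### 2.b. *Extrapolation to infinity*

Let $x_1,\dots,x_d$ be distinct positive numbers. They and $d$ may depend on $n$. Put

$$T:=2\sum_jx_j,\qquad D_j:=\prod_{i\ne j}\frac{x_j+x_i}{x_j-x_i}.$$

Let $\mathcal B$ be the set of holomorphic functions $f$ on $\mathbb H$ with $|f(z)|\le|z|^{-\beta}$.

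**LEMMA 2.3.** *Suppose $\max_jx_j/T\to0$.*

*(i) There are real weights $\alpha_j$ with $\sum\alpha_j=1$, $|\alpha_j|\le C|D_j|$ and*

$$\sup_{f\in\mathcal B}\Big|\sum_j\alpha_jf(x_j)\Big|\le(1+o(1))N_\beta^{-1}T^{-\beta}.$$

*(ii) There is an $f_0\in\mathcal B$, real on $(0,\infty)$, with*

$$f_0(x_1)=\dots=f_0(x_d)=(1+o(1))N_\beta^{-1}T^{-\beta}$$

*and such that $x^\beta f_0(x)$ has a non-zero limit as $x\to\infty$.*

PROOF. Let $H^1$ be the Hardy space of $\mathbb H$, with norm $\|g\|:=\frac1{2\pi}\int|g(iy)|dy$. We use the following standard facts (Garnett (1981), Chapters II and IV).

- For $g\in H^1$, Cauchy's theorem and Cauchy's formula hold on every line $\operatorname{Re}w=\sigma\ge0$, and $\frac1{2\pi}\int|g(\sigma+iy)|dy\le\|g\|$. In particular $|g(w)|\le\|g\|/\operatorname{Re}w$.
- The unit ball of $H^1$ consists of the products $\hat\phi\hat\psi$ of Laplace transforms of functions $\phi,\psi$ in the unit ball of $L^2(0,\infty)$.
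- A bounded function on the imaginary axis that annihilates $H^1$ is the boundary function of a holomorphic function on $\mathbb H$ with the same bound.

Put

$$w_j:=T/x_j,\qquad B(w):=\prod_j\frac{w_j-w}{w_j+w},\qquad\Lambda_n(K):=\sum_j2w_jD_jK(w_j).$$

We have $2w_jD_j=-1/B'(w_j)$. Expanding $1/B$ in partial fractions gives

$$\Lambda_n(K)=\frac1{2\pi}\int_{-\infty}^\infty\frac{K(\sigma+iy)}{B(\sigma+iy)}dy\qquad\text{if }0\le\sigma<\min w_j\text{ and }K(\sigma+\cdot)\in H^1.\tag{2.4}$$

Since $|B(iy)|=1$, it follows that $|\Lambda_n(g)|\le\|g\|$ for $g\in H^1$.

Now $\sum1/w_j=\frac12$ and $\min w_j\to\infty$. Hence

$$B(w)\to e^{-w}\text{ locally uniformly},\qquad\sup_y|B(1+iy)|^{-1}=B(1)^{-1}\to e.\tag{2.5}$$

Therefore $w^{-\beta}(1/B(w)-e^w)\to0$ uniformly on the whole line $\operatorname{Re}w=1$. Apply (2.4) with $\sigma=1$. Uniformly for $g=\hat\phi\hat\psi$ in the unit ball of $H^1$ we get

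$$\Lambda_n(w^{-\beta}g)\to\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^ww^{-\beta}\hat\phi(w)\hat\psi(w)dw=\int_0^1(J^\beta\phi)(x)\,\psi(1-x)dx.$$

The supremum of the modulus of the right-hand side is $N_\beta$. So the norm $N$ of the functional $g\mapsto\Lambda_n(w^{-\beta}g)$ on $H^1$ tends to $N_\beta$.

(i) The operator $J^\beta$ is compact on $L^2(0,1)$ and has a real kernel. We can therefore fix real $\phi,\psi$ for which the last integral equals $N_\beta$. With $g=\hat\phi\hat\psi$ define

$$\alpha_j:=\frac{2w_j^{1-\beta}g(w_j)D_j}{\Lambda_n(w^{-\beta}g)}.$$

These weights sum to 1, and $|\alpha_j|\le C|D_j|$ because $|g(w_j)|\le1/w_j$. For $f\in\mathcal B$ the function $u(w):=(T/w)^\beta f(T/w)$ is bounded by 1 on $\mathbb H$, and

$$\sum_j\alpha_jf(x_j)=T^{-\beta}\frac{\Lambda_n(ug)}{\Lambda_n(w^{-\beta}g)}.$$

Since $|\Lambda_n(ug)|\le1$, this proves (i).

(ii) By the Hahn–Banach theorem, $\Lambda_n(w^{-\beta}g)=\frac1{2\pi}\int\chi(iy)g(iy)dy$ for all $g\in H^1$, with some $|\chi|\le N$. The functional vanishes on $BH^1$. So $u:=\chi B$ is holomorphic and bounded by $N$ on $\mathbb H$. By (2.4), $\Lambda_n(ug)=\Lambda_n(w^{-\beta}g)$ for all $g\in H^1$, which forces $u(w_j)=w_j^{-\beta}$ for all $j$. Averaging $u(w)$ and $\overline{u(\bar w)}$ makes $u$ real on $(0,\infty)$.

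For fixed $n$ we now perturb $u$. Replace it by $u(\cdot+\varepsilon)$, and restore the values at the $w_j$ by adding a combination of $(1+w)^{-i}$, $0\le i<d$. The coefficients tend to 0 with $\varepsilon$. Then add a small real multiple of $B$ so that $u(0)\ne0$. This can be done with $|u|\le N+1/n$. The function $f_0(z):=z^{-\beta}u(T/z)/(N+1/n)$ has the required properties. ∎

### 2.c. *Choice of the levels*

Lemma 2.3 asks for many levels $x_j$, so that $T$ is large. But the standard deviation of (1.2) at level $x=\log\frac n{2k}$ is of order $e^{(x-L)/2}$, so $|D_j|$ must stay somewhat below $e^{(L-x_j)/2}$. We construct levels that are as dense as this permits. Write

$$G(x,v):=\log\frac{x+v}{|x-v|},\qquad\lambda:=(\log k\cdot\log L)^{1/2}.$$

Under the conditions of Theorem 2.1, $\lambda=o(\log k)$ and $e^{-\lambda}$ is of smaller order than every power of $L$.

**LEMMA 2.4.** *Assume (a) or (b). Let $s:=\max(x_0,\log(n/k)-1)$, and let $\ell$ be either $L-5\lambda$ or $L+5\lambda$. For large $n$ there are points $s=x_1<\dots<x_d\le\ell-\log m$ such that $d=O(L^2)$, $T\sim T_n$ and*

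$$|D_j|\le e^{(\ell-x_j)/2}\qquad(1\le j\le d),\tag{2.6}$$

$$\sum_jG(x,x_j)\ge\tfrac12(\ell-x)-11\log L\qquad(s\le x\le\ell-\log m).\tag{2.7}$$

By (2.3) these points satisfy the condition of Lemma 2.3.

PROOF. Define $a\in(s,\ell]$, then $t$, and then $c$ by

$$\int_0^{\pi/2}(a^2-s^2\sin^2\varphi)^{1/2}d\varphi=\ell,\qquad t:=\min(a,\ell-\log m),$$

$$\int_0^{\pi/2}\frac{c-s^2\sin^2\varphi}{(t^2-s^2\sin^2\varphi)^{1/2}}d\varphi=\ell.\tag{2.8}$$

Then $t^2\le c\le s^2+t\ell$, and $c=t^2$ if $t=a$. Consider the positive measure

$$\mu(dv):=\frac1{2\pi}\,\frac{c-v^2}{\{(v^2-s^2)(t^2-v^2)\}^{1/2}}\,dv,\qquad s<v<t,\tag{2.9}$$

and its potential $G\mu(x):=\int G(x,v)\mu(dv)$.

The density is in $L^{3/2}(\mathbb R)$. So $G\mu$ is absolutely continuous, and its derivative is the principal value of $-\int2v(x^2-v^2)^{-1}\mu(dv)$. The substitution $y=v^2$ gives

$$(G\mu)'(x)=-\frac12-\frac{c-x^2}2S(x),\qquad S(x):=\frac1\pi\,\text{p.v.}\!\int_{s^2}^{t^2}\frac{dy}{(x^2-y)\{(y-s^2)(t^2-y)\}^{1/2}}.$$

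The last integral is the Hilbert transform of the arcsine law. It vanishes for $s<x<t$. Outside this interval it equals $\pm\{(x^2-s^2)(x^2-t^2)\}^{-1/2}$, with the minus sign for $x<s$ and the plus sign for $x>t$. Integrating from $G\mu(0)=0$ and using (2.8), we find

$$G\mu(x)=\tfrac12(\ell-x)\qquad(s\le x\le t).\tag{2.10}$$

If $t<\ell-\log m$, then $c=t^2$ and $(G\mu)'>-\frac12$ on $(t,\infty)$. So in all cases

$$G\mu(x)\ge\tfrac12(\ell-x)\qquad(s\le x\le\ell-\log m).\tag{2.11}$$

The same substitution gives $2\int v\,\mu(dv)=c/2-(s^2+t^2)/4$. We claim that this is asymptotic to $T_n$.

- In case (a) we have $t=a$, so by (2.1) it equals $(a^2-s^2)/4=\ell^2\tau(1-s/\ell)$. Now $\ell\sim L$ and $1-s/\ell\sim\log k/L$. The claim follows from (2.2) and the continuity of $\tau$.
- In case (b) we have $s=o(L)$. Hence $a\sim2L/\pi$, $t\sim\kappa L$ and, by (2.8), $c\sim2\kappa L^2/\pi$. The claim follows again.

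In both cases $t-s\to\infty$; in case (a) this follows from (2.3). The density of $\mu$ is at most $CL^2\{(v-s)(t-v)\}^{-1/2}$. So its integral and its norm in $L^{3/2}(\mathbb R)$ are $O(L^2)$.

Let $x_1:=s$ and choose $x_2,\dots,x_d\le t$ with $\mu[x_j,x_{j+1}]=1$ and $\mu[x_d,t]<1$. Put $x_{d+1}:=\infty$. Then $d=O(L^2)$ and $|T-2\int v\,\mu(dv)|\le2t$, so $T\sim T_n$ by (2.3).

The function $G(x,\cdot)$ is positive, increases on $(0,x)$ and decreases on $(x,\infty)$. For $i\ne j$, therefore, $G(x_j,x_i)$ is at most the $\mu$-integral of $G(x_j,\cdot)$ over the cell that adjoins $x_i$ on the side of $x_j$. These cells are distinct, so $\log|D_j|\le G\mu(x_j)$. With (2.10) this gives (2.6).

Finally let $x\in[x_j,x_{j+1})$ with $x\le\ell$. On each other cell, bound $G(x,\cdot)$ by its value at the endpoint nearest to $x$. This gives

$$G\mu(x)\le\sum_iG(x,x_i)+\int_{x_j}^{x_{j+1}}G(x,v)\mu(dv).$$

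In the last integral the set $|v-x|\ge L^{-9}$ contributes at most $\log(4L^{10})$. By Hölder's inequality the remainder is $O(L^2\cdot L^{-3}\log L)$. With (2.11) this gives (2.7). ∎

### 2.d. *Upper bound*

Take the levels of Lemma 2.4 with $\ell=L-5\lambda$ and put

$$k_j:=\lfloor\tfrac12ne^{-x_j-\lambda}\rfloor.\tag{2.12}$$

For large $n$ we have $k_j\ge\lfloor\frac12me^{4\lambda}\rfloor\ge m$ and $4k_j\le2ke^{1-\lambda}\le k$. So every $\hat\gamma_n(k_j)$ uses only the permitted ranks. If ties leave (1.2) undefined, we give it the value 0.

**LEMMA 2.5.** *Suppose that $A$ in (1.1) extends holomorphically to a right half-plane and tends to 0 uniformly as $\operatorname{Re}z\to\infty$. Let $\alpha_j$ be real with $\sum\alpha_j=1$ and $|\alpha_j|\le C|D_j|$. Then, outside an event of probability $O(L^2e^{-2\lambda})$,*

$$\sum_j\alpha_j\hat\gamma_n(k_j)-\gamma=\sum_j\alpha_jf_n(x_j)+O(L^2e^{-\lambda}),$$

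*where $f_n$ is non-random and holomorphic on $\mathbb H$, with*

$$|f_n(z)|\le(1+o(1))\sup_{-1\le y\le1}|A(z+\lambda+y)|\qquad(z\in\mathbb H).\tag{2.13}$$

*The $o$-term does not depend on $z$, and all bounds are uniform over $\mathcal F$.*

PROOF. Let $h:=\log2$ and $\varepsilon_n:=\sup\{|A(z)|:\operatorname{Re}z\ge\lambda-1\}$, so that $\varepsilon_n\to0$. By (1.1), $V'$ extends to the half-plane as a holomorphic function without zeros. For $\operatorname{Re}z>\lambda$ write

$$W(z):=V(z)-V(z-h)=V'(z)\int_0^he_z(y)dy,\qquad e_z(y):=\exp\Big\{-\gamma y-\int_0^yA(z-v)dv\Big\}.$$

Since $|\arg e_z(y)|\le\varepsilon_n$, we have $|\int e_z|\ge\cos\varepsilon_n\int|e_z|>0$. Moreover

$$\frac{W'(z)}{W(z)}-\gamma=\frac{\int_0^hA(z-y)e_z(y)dy}{\int_0^he_z(y)dy}.$$

Put $p(z):=h^{-1}\int_0^h(W'/W)(z+y)dy$. Then $f_n(z):=p(z+\lambda)-\gamma$ satisfies (2.13). For real $x$,

$$p(x)=\Psi(x+h,x,x-h),\qquad\Psi(y_1,y_2,y_3):=\frac1h\log\frac{V(y_1)-V(y_2)}{V(y_2)-V(y_3)}.$$

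We may write $X_{(n-i+1,n)}=V(Y_i)$, where $Y_1\ge\dots\ge Y_n$ are standard exponential order statistics. Then $\hat\gamma_n(k_j)=\Psi(Y_{k_j},Y_{2k_j},Y_{4k_j})$. The variable $Y_i$ has mean $\sum_{r=i}^nr^{-1}$ and variance $\sum_{r=i}^nr^{-2}$. So $E(Y_i-\log(n/i))^2\le C/i$. By Chebyshev's inequality, outside an event of probability $O(de^{-2\lambda})$,

$$|Y_i-\log(n/i)|\le e^\lambda i^{-1/2}\qquad\text{for }i=k_j,2k_j,4k_j\text{ and all }j.$$

The right-hand side is $O(e^{-\lambda})$. Also $\log\frac n{2k_j}=x_j+\lambda+O(1/k_j)$. Because $V''/V'$ is bounded, $\Psi$ has a bounded gradient within distance $h/4$ of the points $(x+h,x,x-h)$, $x\ge\lambda$. Hence

$$|\hat\gamma_n(k_j)-p(x_j+\lambda)|\le Ce^\lambda k_j^{-1/2}.$$

By (2.6) and (2.12), $|\alpha_j|k_j^{-1/2}\le Ce^{(\ell-L+\lambda)/2}=Ce^{-2\lambda}$. Summing over the $O(L^2)$ values of $j$ proves the lemma. ∎

PROOF OF THEOREM 2.1, UPPER BOUND. Take the weights of Lemma 2.3(i), and let $\gamma_n^*$ be the point of $I$ nearest to $\sum\alpha_j\hat\gamma_n(k_j)$. For $z\in\mathbb H$ and $v\ge0$ we have $|z+v|\ge|z|$. So (1.4) and (2.13) give $|f_n(z)|\le(1+o(1))M|z|^{-\beta}$.

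Lemmas 2.3 and 2.5 now show that $|\gamma_n^*-\gamma|\le(1+o(1))r_n$ outside an event of probability $o(r_n^2)$, uniformly over $\mathcal F$. On that event the error is at most the length of $I$. Both upper bounds follow. ∎

### 2.e. *Lower bound*

PROOF OF THEOREM 2.1, LOWER BOUND. Now take the levels of Lemma 2.4 with $\ell=L+5\lambda$. Let $f_0$ be as in Lemma 2.3(ii), and put

$$\delta:=Mf_0(x_1)\sim r_n,\qquad f:=\delta-Mf_0,\qquad q:=\log(n/m)+\lambda.$$

The function $f(z)\{z/(z+1)\}^\beta$ is bounded by $\delta+M$ on $\mathbb H$ and vanishes at every $x_j$. Division by the Blaschke product $\prod(z-x_j)/(z+x_j)$ preserves this bound. Hence (2.7) gives, for large $n$,

$$|f(x)|\le CL^{11}e^{(x-\ell)/2}\le\epsilon(x):=e^{-2\lambda}e^{(x-L)/2}\qquad(s\le x\le q).\tag{2.14}$$

Note that $\epsilon(x)\le e^{-3\lambda/2}$ on $[s,q]$.

Fix $\gamma_0$ in the interior of $I$. Let $F_0$ be the generalized Pareto distribution with $V_0(x)=\int_0^xe^{\gamma_0y}dy$. We construct a distribution $F_+$ close to $F_0$ with $V''/V'=\gamma_0+f$.

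Let $\zeta$ solve

$$\zeta'+(\gamma_0+f)\zeta=-f\quad\text{on }[s,q],\qquad\zeta(x_*)=0,$$

where $x_*:=s$ if $\gamma_0\ge-\frac12$ and $x_*:=q$ otherwise. Since $\int_s^q|f|\to0$, variation of constants gives

$$|\zeta(x)|\le2\epsilon(x)\Big|\int_{x_*}^xe^{-(\gamma_0+1/2)(x-y)}dy\Big|\le CL\,\epsilon(x).$$

Put $\Theta(x):=s+\int_s^x(1+\zeta(y))^{-1}dy$. Then also $|\Theta(x)-x|\le CL\epsilon(x)$.

On $[s,q]$ define $V:=V_0\circ\Theta$. There

$$\frac{V''}{V'}=\frac{\gamma_0-\zeta'}{1+\zeta}=\gamma_0+f=(\gamma_0+\delta)-Mf_0.$$

Extend $V$ to $[x_0,\infty)$ by the equation $V''=(\gamma_0+f)V'$, and to $(0,x_0]$ by $V:=V_0+V(x_0)-V_0(x_0)$. The result is continuous and strictly increasing. For large $n$ it defines a distribution $F_+\in\mathcal F$ with index $\gamma_0+\delta$ and $A=-Mf_0$. The same construction with $-f$ in place of $f$ gives $F_-\in\mathcal F$ with index $\gamma_0-\delta$.

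Censor each observation from above at $V_0(q-1)$. If $s>x_0$, censor it also from below at $V_0(s)$. Let $Q_0$ and $Q_+$ be the laws of one censored observation under $F_0$ and $F_+$. They agree on $(-\infty,V_0(s)]$, because $V(s)=V_0(s)$, and $V=V_0$ on $(0,s]$ if $s=x_0$.

At a point $V_0(y)$ with $y=\Theta(x)\in(s,q-1)$, the density $dQ_+/dQ_0$ equals $e^{y-x}(1+\zeta(x))$. At the atom $y=q-1$ it equals $e^{y-x}$. Both expressions are $1+O(L\epsilon(y))$. Since $\epsilon(y)^2e^{-y}=e^{-4\lambda}/n$,

$$\int\Big(\frac{dQ_+}{dQ_0}-1\Big)^2dQ_0=O(L^3e^{-4\lambda}/n)=o(1/n).$$

So the total variation distance between the two censored samples tends to 0.

Under $F_0$ the number of observations above $V_0(q-1)$ has mean $me^{1-\lambda}=o(m)$. If $s>x_0$, the number above $V_0(s)$ is binomial with mean $ek$. Hence, with probability tending to 1, censoring does not affect the ranks $m,\dots,k$. These counts are functions of the censored sample, so the same is true under $F_+$. All of this applies to $F_-$ as well.

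It follows that the laws $P_+$ and $P_-$ of $(X_{(n-j+1,n)})_{m\le j\le k}$ under $F_+$ and $F_-$ satisfy $\int\min(dP_+,dP_-)\to1$. For every estimator based on these ranks,

$$\tfrac12\{E_+(\hat\gamma-\gamma_0-\delta)^2+E_-(\hat\gamma-\gamma_0+\delta)^2\}\ge\delta^2\int\min(dP_+,dP_-)$$

and

$$P_+\{\hat\gamma\le\gamma_0\}+P_-\{\hat\gamma\ge\gamma_0\}\ge\int\min(dP_+,dP_-).$$

Since $\delta\sim r_n$, both lower bounds follow. ∎

## 3. An explicit estimator ($\beta$ unknown)

The levels of Section 2 do not depend on $\beta$; only the weights do. We now give one set of weights for all $\beta$, at the price of the exact constant.

Take the levels of Lemma 2.4 with $m=1$, $k=n$, $s=1$ and $\ell=L-5\lambda$, where now $\lambda=(L\log L)^{1/2}$. Thus $x_1=1$, and consecutive levels enclose unit mass under the density

$$\frac1{2\pi}\Big(\frac{a^2-v^2}{v^2-1}\Big)^{1/2},\qquad1<v<a,$$

with $a\sim2L/\pi$. With $T=2\sum x_j$ and $k_j$ from (2.12), define

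$$\tilde\gamma_n:=\frac{\sum_jb_j\,\hat\gamma_n(k_j)}{\sum_jb_j},\qquad b_j:=\frac{e^{-\sqrt{T/x_j}}}{x_j}\prod_{i\ne j}\frac{x_j+x_i}{x_j-x_i}.\tag{3.1}$$

The weights and ranks depend on $n$ only. All ranks are $o(n)$ and at least $n^{1-2/\pi+o(1)}$.

**THEOREM 3.1.** *Suppose that $A$ in (1.1) extends holomorphically to a right half-plane and satisfies $|A(z)|\le\omega(\operatorname{Re}z)$ there. Here $\omega$ is positive and non-increasing on $(0,\infty)$, tends to 0 at infinity, and $\sup_x\omega(x/2)/\omega(x)<\infty$. Then, for some constant $C$,*

$$P\{|\tilde\gamma_n-\gamma|\le C\,\omega((\log n)^2)\}\to1.$$

*In particular $\tilde\gamma_n-\gamma=O_P((\log n)^{-2\beta})$ under (1.4), whatever the values of $\beta,M,x_0$ and $\gamma$.*

REMARK. Let (1.4) hold with $x^\beta A(x)\to b\ne0$ and $\beta>\frac12$. By (1.3),

$$\sqrt{k_0(n)}\,(\tilde\gamma_n-\gamma)\to0\quad\text{in probability}.$$

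So an interval of length $k_0^{-1/2}$ covers $\gamma$ with probability tending to 1 if it is centred at $\tilde\gamma_n$, whereas the probability tends to 0 if it is centred at $\hat\gamma_n(k_0)$. For $\beta<\frac12$, Theorem 2.1 shows that no interval of length $O((\log n)^{-\beta-1/2})$ has uniform asymptotic coverage above $\frac12$.

REMARK. The theorem also applies under a condition on the real axis alone. Suppose that $A$ or $-A$ is completely monotone on a half-line and regularly varying. By Bernstein's theorem $A$ extends to a half-plane, with $|A(z)|\le|A(\operatorname{Re}z)|$. The error of $\tilde\gamma_n$ is then $O_P(|A((\log n)^2)|)$, to be compared with the bias $A(\log\frac n{2k})$ of (1.2).

PROOF. We use the notation of Lemma 2.3. The function $K(w):=e^{-\sqrt w}$ satisfies $|K(w)|\le e^{-\sqrt{|w|/2}}$ on $\mathbb H$, so $K\in H^1$. The normalized weights in (3.1) are $\alpha_j=2w_jD_jK(w_j)/\Lambda_n(K)$. By (2.4), (2.5) and dominated convergence,

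$$\Lambda_n(K)\to\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{w-\sqrt w}dw=\frac{e^{-1/4}}{2\sqrt\pi}>0.$$

Hence (3.1) is well defined for large $n$, and $|\alpha_j|\le C|D_j|$. So Lemma 2.5 applies. Its function $f_n$ is bounded on $\mathbb H$ and satisfies $|f_n(z)|\le2\omega(\operatorname{Re}z)$.

By the conditions on $\omega$ there is a $\nu>0$ with $\omega(x/v)\le Cv^\nu\omega(x)$ for all $x>0$ and $v\ge1$. For $w=1+iy$ we have $\operatorname{Re}(T/w)=T/(1+y^2)$. Apply (2.4) with $\sigma=1$ to $K(w)f_n(T/w)$. This yields

$$\Big|\sum_j\alpha_jf_n(x_j)\Big|\le C\omega(T)\int_{-\infty}^\infty(1+y^2)^\nu e^{-\sqrt{|y|/2}}dy.$$

Since $T\sim L^2/\pi^2$, the right-hand side is $O(\omega(L^2))$. Finally $\omega(L^2)\ge C^{-1}L^{-2\nu}$, so the remainder in Lemma 2.5 is negligible. ∎

## 4. Applications

*Gamma and loggamma distributions.*

The incomplete gamma function satisfies $\Gamma(\nu,u)=u^{\nu-1}e^{-u}(1+O(1/u))$ as $|u|\to\infty$ with $|\arg u|\le3\pi/4$ (Olver (1974), Chapter 4). For the gamma distribution with shape $\nu\ne1$, the function $P:=-\log(1-F)$ therefore continues to large $u$ in this sector, with

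$$P(u)=u-(\nu-1)\log u+\text{const}+O(1/u).\tag{4.1}$$

By Cauchy's estimates, (4.1) may be differentiated in $|\arg u|\le2\pi/3$. For large $\operatorname{Re}z$, Rouché's theorem gives exactly one solution $u=Q(z)$ of $P(u)=z$ in the disc $|u-z|<|z|/2$. It is holomorphic in $z$. Uniformly in the half-plane, as $|z|\to\infty$,

$$Q(z)\sim z,\qquad Q'(z)-1\sim\frac{\nu-1}z,\qquad\frac{Q''(z)}{Q'(z)}\sim\frac{1-\nu}{z^2}.$$

For the gamma distribution $V=Q$. So (1.4) holds with $\gamma=0$ and $\beta=2$, and the error of $\tilde\gamma_n$ is $O_P((\log n)^{-4})$.

For the loggamma distribution $V=e^{\gamma Q}$ with $\gamma>0$, so $A(z)\sim\gamma(\nu-1)/z$. Here $\beta=1$ and the error is $O_P((\log n)^{-2})$.

*Normal distribution.*

We have $1-F(\sqrt{2u})=\Gamma(\frac12,u)/(2\sqrt\pi)$. Hence $V=\sqrt{2Q}$, where $Q$ inverts a function of the form (4.1) with $\nu=\frac12$. It follows that $\gamma=0$ and

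$$A(z)=\frac{Q''(z)}{Q'(z)}-\frac{Q'(z)}{2Q(z)}\sim-\frac1{2z}.$$

So (1.4) holds with $\beta=1$, any $M>\frac12$, and $x_0$ large enough.

The optimal Pickands estimator uses of the order of $(\log n)^3$ order statistics. Its bias is asymptotic to $-1/(2\log n)$ and its standard deviation is of order $(\log n)^{-3/2}$. The error of $\tilde\gamma_n$ is $O_P((\log n)^{-2})$, and for the surrounding class

$$R_n(1,n)\sim\frac{\pi^3M}{2(\log n)^2}.$$

These comparisons are asymptotic. For $M$ near $\frac12$ the last expression falls below $1/(2\log n)$ only when $\log n$ exceeds about $\pi^3/2$, and no claim is made for moderate samples.

*Lognormal distribution.*

Here $V=\exp\sqrt{2Q}$ with the same $Q$, so $\gamma=0$ and $A(z)\sim(2z)^{-1/2}$. This is the boundary case $\beta=\frac12$. The optimal Pickands estimator has an error of order $(\log n)^{-1/2}$. The error of $\tilde\gamma_n$ is $O_P(1/\log n)$, which is the order of $k_0^{-1/2}$.
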